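# EXPAR(2) models with complex unit roots and a damped second lag: stationarity, tails and mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian exponential autoregression of order two, used by La Rocca and Perna to assess a subsampling test for lag selection, is studied on the boundary of the linear stability region. Its linear part is given the unit roots $e^{\pm i\omega}$, $0<\omega<\pi$, and the exponential term at the second lag is given any coefficient in $(0,2)$. A stationary solution is shown to exist for every frequency except $\omega=\pi/2$. If $\omega/\pi=h/q$ in lowest terms with $q\ge3$, its tail is of exact order $y^{2-q}$ and its mixing coefficients are of exact order $n^{1-q/2}$. If $\omega/\pi$ is irrational, all moments are finite and mixing is faster than any power. Hence, within this family, the moment and mixing conditions imposed for the test fail at exactly eleven frequencies.

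*Keywords:* Exponential autoregression; Unit roots; Strong mixing; Heavy tails

## 1. Introduction

Tests for the relevance of a lag in a neural network model need restrictions on the dependence in the data. La Rocca and Perna (2005), who extended the test of White and Racine (2001) to time series and calibrated it by subsampling, ask for stationarity, at least four moments and a polynomial mixing rate. They generate their data from an exponential autoregression of order two, EXPAR(2), and support this choice by appealing to geometric ergodicity.

Their assumption is much weaker than geometric ergodicity. It is therefore natural to ask whether the EXPAR(2) family uses the extra room. In particular, can the assumption hold when the linear part of the model has unit roots? One would expect a negative answer, since the exponential term is negligible unless the last observation is of order one.

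This paper shows that the answer is positive for complex unit roots $e^{\pm i\omega}$, provided that the exponential term reduces the modulus of the second lag coefficient. The reduction may be arbitrarily small. The behaviour of the process is then decided by the arithmetic of $\omega/\pi$. For rational values we find the exact orders of the tail and of the mixing coefficients, and both exponents depend only on the denominator. For irrational values we prove that both decay faster than any power. Among the examples are stationary series with Gaussian innovations and no finite mean.

Section 2 fixes the model and the condition under study. Section 3 reviews the available stability criteria and describes the mechanism behind the results. Sections 4 and 5 treat rational and irrational frequencies. Section 6 returns to lag selection, and Section 7 lists some open points. All proofs are in the appendix.

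## 2. The data generating process and the dependence condition

The EXPAR(2) model of Haggan and Ozaki (1981) is $Y_t=g(Y_{t-1},Y_{t-2})+\epsilon_t$, where the $\epsilon_t$ are independent standard normal variables and

$$
g(y_1,y_2)=[\beta_{01}+\beta_{11}G(y_1)]\,y_1+[\beta_{02}+\beta_{12}G(y_1)]\,y_2,\qquad G(y)=e^{-y^2}. \tag{1}
$$

By a stationary solution we mean the process obtained from an invariant probability of the Markov chain $(Y_t,Y_{t-1})$. Its strong mixing coefficient $\alpha(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Y_t,t\le0)$ and $B\in\sigma(Y_t,t\ge n)$.

The stationarity, moment and mixing requirements in Assumption A(ii) of La Rocca and Perna (2005) can be stated as follows.

**Condition M (Moments and mixing).** There are a stationary solution and a number $p\ge4$ such that $\mathbb E|Y_t|^p<\infty$ and $\alpha(n)=O(n^{-a})$ for some $a>p/(p-2)$.

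We examine this condition for the following coefficients.

**Assumption U (Unit roots and damping).**

(i) $\beta_{02}=-1$ and $\beta_{01}=2\cos\omega$, with $0<\omega<\pi$.

(ii) $0<\beta_{12}<2$, while $\beta_{11}$ is any real number.

Part (i) says that the linear part has characteristic roots $e^{\pm i\omega}$. Part (ii) says that $|\beta_{02}+\beta_{12}|<1$. It holds whenever the linearization of (1) at the origin is stable, but it does not require that stability.

## 3. Stability criteria and the geometry of the unit root case

The usual criteria for models such as (1) are contraction conditions. They rest on the noiseless recursion (Chan and Tong, 1985), on bounds for the variable coefficients (Chen and Tsay, 1993), or on a joint spectral radius (Liebscher, 2005). Cline and Pu (1999, 2004) showed that noise can alter stability, and obtained sharp conditions for threshold models through a Lyapunov exponent. These criteria aim at geometric ergodicity.

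The closest work on unit roots concerns a single real root. A first order threshold model with a bounded stationary regime and an outer unit root is null recurrent (Gao et al., 2013). Meitz and Saikkonen (2022) obtain subgeometric ergodicity near a real unit root when a restoring term acts at all large levels. Under Assumption U, by contrast, the nonlinear term is negligible outside a strip of the state space. We know of no earlier stationarity result for this case.

To see what happens, take as state the complex number

$$
\zeta_t=\sigma\,(e^{i\omega}Y_t-Y_{t-1}),\qquad \sigma=1/\sin\omega,
$$

whose imaginary part is $Y_t$. Put $\eta=\sigma(\beta_{11}+\beta_{12}\cos\omega)$ and $J(y)=1-\beta_{12}G(y)$. Substitution in (1) gives

$$
\zeta_{t+1}=e^{i\omega}\{F(\zeta_t)+\sigma\epsilon_{t+1}\},\qquad F(x+iy)=J(y)x+\eta yG(y)+iy. \tag{2}
$$

Thus the state rotates and diffuses. Whenever it lands near the real axis, it loses a fixed fraction of its modulus.

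The following heuristic suggests the exponents. If $\omega=\pi h/q$, then $e^{-i\omega t}\zeta_t$ is a planar random walk that is damped near $q$ fixed lines. These lines form sectors of angle $\pi/q$. A walk reaches distance $R$ inside such a sector with probability of order $R^{-q}$ (Spitzer, 1958; Denisov and Wachtel, 2015), and then stays at that distance for a time of order $R^2$. The stationary mass beyond $R$ should therefore be of order $R^{2-q}$.

## 4. Rational frequencies

We write $a\asymp b$ if $a/b$ stays between two positive constants for all large values of the argument.

**Theorem 1.** *Let Assumption U hold with $\omega=\pi h/q$, where $h$ and $q\ge2$ are coprime.*

(a) *If $q=2$, the chain is recurrent, but there is no stationary solution.*

(b) *If $q\ge3$, there is a stationary solution, unique in law, and*

$$
\mathbb P(|Y_t|>y)\asymp y^{2-q},\qquad \alpha(n)\asymp n^{1-q/2}.
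$$

*In particular, for $s>0$, $\mathbb E|Y_t|^s<\infty$ if and only if $s<q-2$.*

**Proof.** See the appendix.

The exponents involve neither $\beta_{11}$ nor $\beta_{12}$. The lower bound on $\alpha(n)$ shows that none of these processes is geometrically ergodic.

The proof uses test functions that are nearly harmonic in a sector, a device familiar from the study of reflected random walks (Aspandiiarov et al., 1996). Here the walk crosses the sides of the sectors, and the damping has no sharp boundary. A correction near the lines is therefore needed.

## 5. Irrational frequencies

When $\omega/\pi$ is irrational there are no fixed sectors. At distance $R$ the damping strip covers an angle of order $1/R$, and equidistribution of the rotation gives no uniform control on that scale. Nevertheless, no Diophantine condition is required.

**Theorem 2.** *Let Assumption U hold with $\omega/\pi$ irrational. Then there is a stationary solution, unique in law, and for every $s>0$*

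$$
\mathbb E|Y_t|^s<\infty,\qquad \alpha(n)=O(n^{-s}).
$$

**Proof.** See the appendix.

The main step shows that a modulus $R$ is halved, with high probability, in time $o(R^2)$. We follow the $L^2$ norm of a weighted density. If the density is appreciable on the strip, the damping lowers this norm. If it is depleted there, it has a gradient, and the noise lowers the norm. The argument uses the method of Nash (1958) and is similar in spirit to the enhanced dissipation of Constantin et al. (2008).

## 6. Consequences for lag selection

The two theorems answer the question of the Introduction.

**Corollary 3.** *Under Assumption U, Condition M holds if and only if $\beta_{01}$ is none of the eleven numbers*

$$
0,\quad \pm1,\quad \pm\sqrt2,\quad \pm\frac{\sqrt5-1}{2},\quad \pm\frac{\sqrt5+1}{2},\quad \pm\sqrt3 .
$$

**Proof.** See the appendix.

**Table 1.** Behaviour of the model under Assumption U

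| $\beta_{01}$ | $q$ | Positive moment orders $s$ that are finite | Order of $\alpha(n)$ | Condition M |
|---|---|---|---|---|
| $0$ | 2 | no stationary solution | not defined | fails |
| $\pm1$ | 3 | $s<1$ | $n^{-1/2}$ | fails |
| $\pm\sqrt2$ | 4 | $s<2$ | $n^{-1}$ | fails |
| $\pm(\sqrt5\pm1)/2$ | 5 | $s<3$ | $n^{-3/2}$ | fails |
| $\pm\sqrt3$ | 6 | $s<4$ | $n^{-2}$ | fails |
| $2\cos(\pi h/q)$ | $\ge7$ | $s<q-2$ | $n^{1-q/2}$ | holds |
| all other values | none | all | below every power | holds |

If $\omega/\pi$ is rational, $2\cos\omega$ is an algebraic integer. Every rational $\beta_{01}$ that is not an integer therefore belongs to the last row. For instance, take the values $\beta_{01}=0.5$, $\beta_{11}=0.9$ and $0<\beta_{12}\le0.4$ from the experiments of La Rocca and Perna (2005), and replace their $\beta_{02}=0$ by $-1$. The resulting process has unit roots and satisfies Condition M. On the other hand, an annual cycle in monthly data has $\omega=\pi/6$, and its fourth moment just fails to exist.

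The relevance of lag $j$ is measured by $m_j=\mathbb E[\{\partial_jg(Y_{t-1},Y_{t-2})\}^2]$. Since $\partial_1g$ grows linearly in $y_2$, it is not evident that $m_1$ is finite when the variance is infinite.

**Corollary 4.** *Under Assumption U with $\beta_{01}\ne0$, both $m_1$ and $m_2$ are finite for the stationary solution.*

**Proof.** See the appendix.

## 7. Some concluding remarks

Under Assumption U, damping on a single strip makes a cycle with unit roots stationary at all frequencies but one. The tail index is finite on a dense set of frequencies and infinite at every irrational value of $\omega/\pi$.

These results concern the data generating process. The theory of the network test also assumes bounded inputs and regularity of the estimator. We do not verify those assumptions, and the untransformed lags of a Gaussian EXPAR model are never bounded.

We have not treated $\beta_{12}\notin(0,2)$, real unit roots or higher orders. The exact rates in Theorem 2 are also left open. We expect them to depend on how well $\omega/\pi$ is approximated by rationals.

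## Appendix A. Proofs

Throughout, $z=x+iy$ and $r=|z|$, and $P$ is the transition kernel of (2). The letters $c$ and $C$ denote positive constants that may change from line to line.

Put $\kappa=\min(\beta_{12},2-\beta_{12})/2$, so that $|J|\le1-2\kappa G$. From (2),

$$
|F(z)-z|\le CrG(y),\qquad F(z)=J(y)z+(\eta+i\beta_{12})\,yG(y). \tag{A.1}
$$

Considering separately the case $|\eta+i\beta_{12}|\,|y|\le\kappa r$ and its complement, we obtain

$$
|F(z)|\le(1-\kappa G(y))\,r+Ce^{-cr^2},\qquad |\zeta_{t+1}|\le|\zeta_t|+C+\sigma|\epsilon_{t+1}|. \tag{A.2}
$$

Iteration of (2) gives

$$
e^{-i\omega t}\zeta_t=\zeta_0+N_t+\sum_{k<t}e^{-i\omega k}\{F(\zeta_k)-\zeta_k\},\qquad N_t=\sigma\sum_{k<t}e^{-i\omega k}\epsilon_{k+1}. \tag{A.3}
$$

For $m\ge2$, the kernel $P^m$ has a bounded, positive and jointly continuous density. The skeleton $\xi_n=\zeta_{mn}$ is thus Lebesgue irreducible and aperiodic, and discs are small sets for it. Given a disc $D=\{r\le r_0\}$, let $\tau=\min\{n\ge1:\xi_n\in D\}$. The first lemma collects standard facts.

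**Lemma A.1.** *Suppose that $\tau<\infty$ almost surely from every starting point. Then the chain is recurrent and has at most one invariant probability $\pi$. If $\pi$ exists, then $\pi(D)>0$ and, for $f\ge0$,*

$$
\pi(f)=\int_D\pi(dz)\,\mathbb E_z\sum_{0\le n<\tau}f(\xi_n). \tag{A.4}
$$

*If also $\sup_{z\in D}\mathbb P_z(\tau>n)\le Cn^{-a}$ for some $a>1$, then $\pi$ exists and $\alpha(n)=O(n^{1-a})$.*

**Proof.** For the skeleton, everything except the rate is in Meyn and Tweedie (1993, Proposition 9.1.7 and Theorems 10.0.1 and 10.4.9). By uniqueness, an invariant probability of the skeleton is invariant for $P$.

Let $\mu$ be the uniform law on $D$, and choose $\delta\in(0,1)$ with $P^m(z,\cdot)\ge\delta\mu$ on $D$. Split the skeleton so that each visit to $D$ is followed, with probability $\delta$, by a regeneration with law $\mu$. Let $\varrho$ be the first regeneration time.

Start in $D$. If $\varrho>n+1$, then for some $j\ge1$ the first $j$ attempts fail and the $j$th excursion lasts more than $n/(2j^2)$. Hence

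$$
\sup_{z\in D}\mathbb P_z(\varrho>n+1)\le C\sum_{j\ge1}(1-\delta)^{j-1}(2j^2/n)^a\le Cn^{-a}.
$$

By (A.4), $\mathbb P_\pi(\tau>n)\le Cn^{1-a}$, and therefore $\mathbb P_\pi(\varrho>n)\le Cn^{1-a}$.

We use the following renewal estimate, the scalar case of Gouëzel (2004, Theorem 1.1). If an aperiodic law on the positive integers has tail $O(n^{-a})$, $a>1$, and mean $1/w$, then its renewal sequence satisfies $w_n-w=O(n^{1-a})$. It applies to $\varrho$ under $\mathbb P_\mu$, since $\mathbb P_\mu(\varrho=1)=\delta$. Decomposing at the last regeneration gives, in total variation,

$$
\|\mu P^{mn}-\pi\|\le\sum_{k\le n}|w_{n-k}-w|\,\mathbb P_\mu(\varrho>k)+\sum_{k>n}\mathbb P_\mu(\varrho>k)\le Cn^{1-a}.
$$

Finally,

$$
\alpha(mn)\le\int\pi(dz)\,\|P^{mn}(z,\cdot)-\pi\|\le\mathbb P_\pi(\varrho>n/2)+Cn^{1-a},
$$

and $\alpha$ is nonincreasing. □

### Rational frequencies

Let $\omega=\pi h/q$ in lowest terms, $Q=P^q$ and $\xi_n=\zeta_{qn}$. The set $\{\operatorname{Im}z^q=0\}$ consists of $q$ lines, and the distance from $z$ to it is

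$$
d=d(z)=\min_{0\le k<q}|\operatorname{Im}(e^{i\omega k}z)|\le|y|.
$$

Call a function *symmetric* if it is invariant under conjugation and under rotation by $\pi/q$. Such a function is even in $x$.

Let $P_0$ be the kernel of (2) with $F$ replaced by the identity. For symmetric $V$ we have $P_0^kV(z)=\mathbb EV(z+N_k)$. Since $\mathbb EN_q^2=\sigma^2\sum_{k<q}e^{-2i\omega k}=0$, the Gaussian vector $N_q$ is isotropic. Write $\mathcal LV=P_0^qV-V$.

For $a\ge1$, call a symmetric, locally Lipschitz function $V$ *$a$-admissible* if $|V|+|\nabla V|\le C(1+r)^{2a}$ and, for some $K_0$,

$$
\partial_xV(x+iy)\ge cx^{a-1}\qquad\text{when }x\ge K_0(1+|y|).
$$

**Lemma A.2.** *If $V$ is $a$-admissible then, for large $r$,*

$$
QV-V\le\mathcal LV-cr^ae^{-(d+1)^2}+Cr^{-2}. \tag{A.5}
$$

*If $V$ is symmetric and locally Lipschitz, with $V$ and $\nabla V$ of polynomial growth, then $QV-V=\mathcal LV+O(r^{-2})$ uniformly on $\{d\ge r^{1/3}\}$.*

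**Proof.** Put $W_k=P_0^kV$ for $1\le k\le q$. We first show that, for admissible $V$ and all $z$,

$$
W_k(F(z))-W_k(z)\le-cr^aG(y)+C(1+r)^{-2}. \tag{A.6}
$$

Only large $r$ matters. If $|y|>r^{1/4}$, both the left side and $r^aG(y)$ are $O(r^{-2})$, by (A.1). The event $|N_k|>r^{1/4}$ also contributes $O(r^{-2})$.

So let $|y|,|N_k|\le r^{1/4}$, and write $z+N_k=x_1+iy_1$ and $F(z)+N_k=x_2+iy_1$. Then $|x_1|\sim r$. If $G(y)\le1/4$, we have $x_2-x_1=-\beta_{12}G(y)x_1(1+o(1))$. If $G(y)>1/4$, we have $|x_2|\le(1-2\kappa G(y))|x_1|+O(r^{1/4})$. In both cases

$$
|x_2|\le(1-\kappa G(y))\,|x_1|.
$$

If $|x_2|\ge K_0(1+|y_1|)$, integration of $\partial_xV$ gives $V(x_1+iy_1)-V(x_2+iy_1)\ge cr^aG(y)$. Otherwise $V$ is $O(r^{a/2})$ both at $x_2+iy_1$ and at $K_0(1+|y_1|)+iy_1$, so the same difference is at least $cr^a$. This proves (A.6).

Since $Pf=(P_0f)\circ F$, telescoping gives

$$
QV(z)-P_0^qV(z)=\sum_{k<q}\mathbb E_z\bigl[W_{q-k}(F(\zeta_k))-W_{q-k}(\zeta_k)\bigr]\le\mathbb E_z\Xi,
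$$

where

$$
\Xi=\sum_{k<q}\bigl\{-c|\zeta_k|^aG(Y_k)+C(1+|\zeta_k|)^{-2}\bigr\}
$$

is bounded above by a constant.

Let $E$ be the event $\max_{1\le j\le q}|\epsilon_j|\le r^{1/4}$. The probability of its complement decays faster than any power of $r$. As $J\ge1/2$ where $G\le1/4$, (A.1) shows that on $E$ we have $|\zeta_k|\ge3^{-k}r$ up to and including the first $k$ with $G(Y_k)>1/4$. If such a $k<q$ exists, its term is at most $-cr^a$ and absorbs the other terms. In either case, on $E$,

$$
\Xi\le-cr^a\max_{k<q}G(Y_k)+Cr^{-2}.
$$

Suppose that $d<r^{1/3}$, and let $k^*$ attain the minimum defining $d$. For the other indices, $|\operatorname{Im}(e^{i\omega k}z)|\ge cr$. The event $\sigma\sum_{j=1}^q|\epsilon_j|\le1/2$ has a fixed positive probability. On it, induction with (A.1) and (A.3) gives $|\zeta_k-e^{i\omega k}z|\le1$ for $k\le k^*$. Hence $|Y_{k^*}|\le d+1$, and (A.5) follows.

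If $d\ge r^{1/3}$, then $r^ae^{-(d+1)^2}=O(r^{-2})$, so (A.5) holds as well. In this case the same induction gives, on $E$, $|Y_k|\ge d/2$ for $k<q$ and

$$
\zeta_q=e^{i\omega q}(z+N_q)+O(re^{-d^2/4}).
$$

This proves the last assertion. □

We now construct the test functions. Put $u=|\operatorname{Im}z^q|$, so that $u\le r^q$ and $u\le q\,d\,r^{q-1}$, and put

$$
\chi=\tfrac12r^{2q}-2u^2=\operatorname{Re}z^{2q}-\tfrac12r^{2q}.
$$

**Lemma A.3.** *For each $a\in[1,q)$ there is a function $V_a$ with $cr^a\le V_a\le r^a$ such that, for large $r$,*

$$
QV_a-V_a\le-c\,(r^{a-2}+r^ae^{-d}). \tag{A.7}
$$

*There are also continuous functions $U$ and $H$, with $0\le H\le u\le U\le C(1+r)^q$ and $H$ unbounded, such that for large $r$*

$$
QU\le U,\qquad Q\chi\le\chi,\qquad QH\ge H. \tag{A.8}
$$

**Proof.** Let $\varphi\in[-\pi/2q,\pi/2q]$ be the angle between $z$ and the bisector of its sector. Define

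$$
v_a=r^a\cos\{(a+q)\varphi/2\},\qquad b_a=r^ae^{-d}.
$$

Then $cr^a\le v_a\le r^a$. We claim that, for some $L$ and all large $r$,

$$
0\le\mathcal Lu\le Cr^{q-1}e^{-d},\qquad \mathcal Lv_a\le-cr^{a-2}+Cr^{a-1}e^{-d},\qquad \mathcal Lb_a\ge cb_a\ \text{ if }d\ge L. \tag{A.9}
$$

For the first bound, $\operatorname{Im}z^q$ has the mean value property, and it keeps its sign within distance $d$ of $z$. Hence

$$
0\le\mathcal Lu\le C\,\mathbb E\bigl[|N_q|(r+|N_q|)^{q-1};\,|N_q|\ge d\bigr].
$$

For the second, continue the formula for $v_a$ smoothly from the sector of $z$ to the disc of radius $r/2$ about $z$. The continuation has Laplacian $\{a^2-(a+q)^2/4\}r^{-2}v_a\le-cr^{a-2}$ at $z$, and its third derivatives are $O(r^{a-3})$. On that disc it differs from $v_a$ at $z+N_q$ by at most $Cr^{a-1}|N_q|\,I(|N_q|\ge d)$. Taylor's formula and isotropy give the bound, the event $|N_q|>r/2$ being negligible.

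For the third, choose $L$ with $\mathbb E[e^{-\operatorname{Re}N_q};|N_q|\le L]>1$. If $|N_q|\le L\le d$, then $d(z+N_q)\le d+N^\perp$, where $N^\perp$ is the component of $N_q$ normal to the nearest line and directed away from it. Thus

$$
P_0^qb_a\ge(1-L/r)^a\,\mathbb E[e^{-N^\perp};|N_q|\le L]\;b_a,
$$

and (A.9) is proved. We also have $\mathcal Lb_a\ge-r^a$ everywhere.

In a thin sector about the positive real axis, $\partial_xv_a\ge cx^{a-1}$ and $\partial_x\chi\ge cx^{2q-1}$, by homogeneity. There we also have $\partial_xu\ge0$ and $\partial_xb_a\le ar^{a-1}$. Hence:

- $v_a$ is $a$-admissible, and so is $v_a-2\delta b_a$ for small $\delta>0$;
- $u+v_{q-1}$ is $(q-1)$-admissible;
- $\chi$ is $2q$-admissible.

Set $V_a=v_a-\delta b_a=\frac12v_a+\frac12(v_a-2\delta b_a)$. Lemma A.2, applied to each half, gives

$$
QV_a-V_a\le\mathcal Lv_a-\delta\mathcal Lb_a-c_1r^ae^{-(d+1)^2}+C_\delta r^{-2},
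$$

where $c_1$ comes from the first half and does not depend on $\delta$. For $d\ge L$, (A.7) follows from (A.9). For $d<L$, it follows on taking $\delta<c_1e^{-(L+1)^2}/2$.

By (A.5) and (A.9), the drift of $u+v_{q-1}$ under $Q$ is at most $Cr^{q-1}e^{-d}+Cr^{-2}$. So $U=u+v_{q-1}+MV_{q-1}$ satisfies $QU\le U$ when the constant $M$ is large.

Jensen's inequality gives $\mathcal L\chi=-\frac12\mathcal L(r^{2q})\le-cr^{2q-2}$. So $Q\chi\le\chi$, by (A.5).

Finally, let $H=(u-v_{q-1/2})^+$, which is unbounded along a bisector. Where $H>0$ we have $d\ge c\sqrt r$. There, (A.9) and the last part of Lemma A.2 show that the drift of $u-v_{q-1/2}$ is at least $cr^{q-5/2}-Cr^{-2}\ge0$. Where $H=0$, the inequality $QH\ge H$ is trivial. □

Fix $r_0\ge1$ such that (A.8), and (A.7) with $a=1$, hold outside $D=\{r\le r_0\}$. Let $S_R=\min\{n\ge0:|\xi_n|>R\}$.

**Lemma A.4.** *For $r_0<|z|\le R$,*

$$
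\mathbb E_z(S_R\wedge\tau)\le CR^2,\qquad \mathbb P_z(S_R<\tau)\le C(|z|/R)^q. \tag{A.10}
$$

*There are also a nonempty bounded open set $O$ outside $D$ and a number $\delta>0$ such that, for $z\in O$ and large $R$,*

$$
\mathbb P_z\bigl(S_R<\tau,\ |\xi_{S_R}|\le2R,\ d(\xi_{S_R})\ge2\delta R\bigr)\ge cR^{-q}. \tag{A.11}
$$

**Proof.** Put $\nu=S_R\wedge\tau$. Before $\nu$ the drift of $V_1$ is at most $-c/R$, and $V_1(z)\le R$. This gives the first bound in (A.10). Together with (A.2) and the Gaussian tails, it yields

$$
\mathbb E_z\bigl[|\xi_\nu|^{2q};\,|\xi_\nu|>2R\bigr]\le Ce^{-cR^2}. \tag{A.12}
$$

This also justifies optional stopping at $\nu$ below.

The function $U_R=U+\frac12(2R)^{-q}\chi$ satisfies $QU_R\le U_R$ outside $D$, and $U_R(z)\le C|z|^q$. For $r\le2R$ we have $(2R)^{-q}u^2\le u\le U$, whence $U_R\ge\frac14(2R)^{-q}r^{2q}$. For $r>2R$ we have $U_R\ge-r^{2q}$. Optional stopping and (A.12) give

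$$
cR^q\,\mathbb P_z(S_R<\tau)\le C|z|^q+C,
$$

which is the second bound.

Choose $O$ so that $H>r_0^q+1$ on $O$. Since $H\le r_0^q$ on $D$, optional stopping for $H$ gives

$$
\mathbb E_z[u(\xi_\nu);\,S_R<\tau]\ge1,\qquad z\in O.
$$

The event $|\xi_\nu|>2R$ contributes $o(1)$ to this expectation. The event $\{|\xi_\nu|\le2R,\ d(\xi_\nu)<2\delta R\}$ contributes at most $C\delta$, by (A.10) and $u\le q\,d\,r^{q-1}$. For small $\delta$, the remaining event therefore contributes at least $1/2$. As $u\le(2R)^q$ on that event, (A.11) follows. □

**Proof of Theorem 1.** By (A.10), $\tau$ is almost surely finite from every point, so the chain is recurrent.

*Upper bounds.* Let $z\in D$, $R_j=2^jr_0$ and

$$
\ell_j=S_{R_{j+1}}\wedge\tau-S_{R_j}\wedge\tau,
$$

so that $\tau=1+\sum_{j\ge0}\ell_j$. Conditioning on the first step, (A.10) gives $\mathbb P_z(S_{R_j}<\tau)\le C2^{-qj}$. The first bound in (A.10), Markov's inequality and the Markov property then give

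$$
\mathbb P_z(\ell_j>t)\le C2^{-qj}\exp(-ct4^{-j}),\qquad t\ge0. \tag{A.13}
$$

Let $4^k\le n<4^{k+1}$. If $\tau>n+1$, then either $S_{R_k}<\tau$ or $\ell_j>n2^{j-k}$ for some $j<k$. Hence, uniformly on $D$,

$$
\mathbb P_z(\tau>n+1)\le C2^{-qk}+C\sum_{j<k}2^{-qj}\exp(-c2^{k-j})\le Cn^{-q/2}.
$$

For $q\ge3$, Lemma A.1 gives the stationary solution and $\alpha(n)\le Cn^{1-q/2}$. By (A.4) and (A.13),

$$
\pi(r>R_k)\le\sup_{z\in D}\sum_{j\ge k}\mathbb E_z\ell_j\le C2^{(2-q)k}.
$$

Since $|Y_t|\le|\zeta_t|$, this is the upper bound for the tail.

*Lower bounds.* Let $q\ge2$, and suppose that an invariant probability $\pi$ exists. Start from a point $z$ with $|z|\le2R$ and $d(z)\ge2\delta R$. For a small fixed $\delta_1>0$, Doob's inequality shows that, with probability at least $1/2$,

$$
|N_t|\le\delta R/2\qquad\text{for all }t\le2\delta_1R^2.
$$

On this event and for large $R$, induction in (A.3) gives

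$$
|e^{-i\omega t}\zeta_t-z|\le\delta R/2+CtRe^{-\delta^2R^2}\le\delta R
$$

over the same range. Thus $|Y_t|\ge d(\zeta_t)\ge\delta R$ throughout.

It follows that at least $\delta_1R^2/q$ skeleton times before $\tau$ each begin a stretch of length $\delta_1R^2$ on which $|Y_t|\ge\delta R$. Combine this with (A.4), (A.11) and $\inf_{z\in D}Q(z,O)>0$ to obtain

$$
\mathbb P_\pi\bigl(|Y_t|\ge\delta R\ \text{ for }0\le t\le\delta_1R^2\bigr)\ge cR^{2-q}. \tag{A.14}
$$

For $q=2$ this is impossible as $R\to\infty$, which proves (a).

For $q\ge3$, (A.14) gives the lower bound for the tail. Choosing $\delta_1R^2=n$, it also gives

$$
\alpha(n)\ge\mathbb P(|Y_0|\ge\delta R,\,|Y_n|\ge\delta R)-\mathbb P(|Y_0|\ge\delta R)^2\ge cR^{2-q}-CR^{4-2q}.
$$

The right side is at least $cn^{1-q/2}$ for large $n$. □

### Irrational frequencies

**Lemma A.5.** *Let $\omega/\pi$ be irrational and fix $\gamma>0$. Put $R=|z|$ and $n=\lfloor\gamma R^2\rfloor$. Then, as $|z|\to\infty$,*

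$$
\mathbb E_z\Bigl[\prod_{t<n}|J(Y_t)|;\ \max_{t\le n}|\zeta_t|\le2R\Bigr]\to0.
$$

**Proof.** Let $B$ be the closed disc of radius $2R$ about the origin. For $t\ge2$, let $f_t$ be the density of the measure

$$
\mathbb E_z\Bigl[\prod_{k=2}^{t-1}|J(Y_k)|\,I_B(\zeta_k);\ \zeta_t\in\cdot\,\Bigr],
$$

and put $A_t=\|f_t\|_2^2$. Then $\|f_t\|_1\le1$ and $A_2\le C$. The expectation in the lemma is at most

$$
\int_Bf_n\le CR\sqrt{A_n}. \tag{A.15}
$$

*Step 1: the loss of norm.* Put $f_t^\circ=|J|^{1/2}I_Bf_t$, and define $f_t^*$ by $f_t^*\circ F=I_Bf_t$. This is possible because $F$ maps each horizontal line into itself affinely, with slope $J(y)$, and this slope vanishes on at most two lines. We have

$$
\|f_t^*\|_2=\|f_t^\circ\|_2,\qquad f_{t+1}(e^{i\omega}w)=\mathbb Ef_t^*(w-\sigma\epsilon_1).
$$

For a unit vector $e$ in the plane, and with the unitary Fourier transform, set

$$
\mathcal E_e(f)=\int\bigl(1-\exp\{-\sigma^2\langle\lambda,e\rangle^2\}\bigr)\,|\hat f(\lambda)|^2\,d\lambda .
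$$

Plancherel's identity gives

$$
\Delta_t:=A_t-A_{t+1}=\int(1-|J|I_B)f_t^2+\mathcal E_1(f_t^*)\ge0.
$$

On each horizontal line, $f_t^*$ is an $L^2$-isometric compression of $f_t^\circ$, because $|J|\le1$. Compression raises frequencies, so $\mathcal E_1(f_t^\circ)\le\mathcal E_1(f_t^*)$. Also $\|f_t-f_t^\circ\|_2^2\le\int(1-|J|I_B)f_t^2$, and convolution with a probability law does not increase $\mathcal E_1$. Consequently

$$
\mathcal E_1(f_t)\le2\Delta_t,\qquad \mathcal E_{e^{i\omega}}(f_{t+1})\le\Delta_t,\qquad \int_{|y|\le1}f_t^2+\int_{B^c}f_t^2\le C\Delta_t. \tag{A.16}
$$

*Step 2: Nash's argument.* The multipliers of $\mathcal E_1$ and $\mathcal E_{e^{i\omega}}$ add up to at least $c\min(1,|\lambda|^2)$, and $|\hat f_t|\le1$. For $t\ge3$ and $0<\rho\le1$, (A.16) therefore gives

$$
A_t\le C\rho^2+C\rho^{-2}(A_{t-1}-A_{t+1}).
$$

Taking $\rho^2$ to be a small multiple of $A_t$, we get $A_{t+1}^2\le C(A_{t-1}-A_{t+1})$. Whether or not $A_{t-1}\le2A_{t+1}$, it follows that $A_{t+1}^{-1}-A_{t-1}^{-1}\ge c$. Hence

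$$
A_t\le C/t. \tag{A.17}
$$

*Step 3: wider strips.* Translation by $\sigma e^{i\omega}$ raises $y$ by one, and

$$
\|f-f(\cdot+\sigma e^{i\omega})\|_2^2\le C\,\mathcal E_{e^{i\omega}}(f).
$$

Let $a_j$ be the $L^2$ norm of $f_t$ on $\{j\le y<j+1\}$. By (A.16), $\sum_j(a_{j+1}-a_j)^2\le C\Delta_{t-1}$ and $a_0^2\le C\Delta_t$. So $a_j^2\le C\Delta_t+C|j|\Delta_{t-1}$, and for $\ell\ge1$ and $t\ge3$,

$$
\int_{|y|\le\ell}f_t^2\le C\ell^2(\Delta_{t-1}+\Delta_t). \tag{A.18}
$$

*Step 4: rotation.* There are arbitrarily large $K$ such that $|\omega/\pi-h/K|\le K^{-2}$ for some $h$ coprime to $K$. Fix one of them. The constants below do not depend on $K$.

Modulo $\pi$, every angle is within $3\pi/(2K)$ of some $k\omega$ with $0\le k<K$. So each $w\in B$ has $|\operatorname{Im}(e^{i\omega k}w)|\le10R/K$ for some such $k$.

Put $\ell=20R/K$, start at $w$, and suppose that $\max_{k\le K}|N_k|\le R/K$. As long as $|Y_k|>\ell$, the last sum in (A.3) is $o(1)$ as $R\to\infty$. Hence $|Y_k|>\ell$ cannot hold for all $k<K$. For large $R$, therefore,

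$$
\psi(w):=\mathbb P_w(|Y_k|>\ell\ \text{ for }0\le k<K)\le\tfrac12,\qquad w\in B.
$$

The density $(f_t^*)^2$ is the image under $F$ of the density $|J|I_Bf_t^2\le f_t^2$. By Jensen's inequality, $f_{t+1}^2\le f_t^2P$ as measures. Iterate this $K$ times, separating at each step the part that lies in $\{|y|\le\ell\}$. With (A.16) and (A.18), this gives

$$
A_{t+K}\le\int f_t^2\psi+\sum_{k<K}\int_{|y|\le\ell}f_{t+k}^2\le\tfrac12A_{t-1}+C\ell^2(A_{t-1}-A_{t+K}).
$$

Thus $A_{t+K}\le(1-c\ell^{-2})A_{t-1}$. Apply (A.17) at time $\lfloor n/2\rfloor$ and iterate the last inequality up to time $n$. For large $R$,

$$
A_n\le\frac Cn\exp\Bigl(-\frac{cn}{K\ell^2}\Bigr)\le\frac{C}{\gamma R^2}\,e^{-c\gamma K}.
$$

By (A.15), the upper limit of the expectation is at most $C\gamma^{-1/2}e^{-c\gamma K}$. Since $K$ can be taken arbitrarily large, the lemma follows. □

**Proof of Theorem 2.** Let $R=|z|$. Let $\nu$ be the smaller of $\lfloor R^2\rfloor$ and the first time at which $|\zeta_t|\notin(R/2,2R]$. We claim that

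$$
\mathbb P_z(|\zeta_\nu|\le R/2)\to1\qquad\text{as }|z|\to\infty. \tag{A.19}
$$

Fix $\gamma\in(0,1/2)$ and put $n=\lfloor\gamma R^2\rfloor$. By (A.2), $|F(w)|^2\le(1-\kappa G(\operatorname{Im}w))|w|^2+C$. Squaring (2) and summing, we get for $t\le n\wedge\nu$

$$
|\zeta_t|^2+\frac{\kappa R^2}{4}\sum_{k<t}G(Y_k)\le R^2+\Upsilon,
$$

where

$$
\Upsilon=Cn+\sigma^2\sum_{k=1}^n\epsilon_k^2+2\sigma\max_{t\le n\wedge\nu}\Bigl|\sum_{k<t}\epsilon_{k+1}\operatorname{Re}F(\zeta_k)\Bigr|.
$$

Doob's inequality gives $\mathbb E\Upsilon\le C\sqrt\gamma R^2$. So, outside an event of probability $C\sqrt\gamma+o(1)$, we have both $\Upsilon\le R^2$ and $\sigma\max_{1\le k\le n}|\epsilon_k|\le R/8$. Assume these two bounds.

If $\nu\le n$, then $|\zeta_\nu|^2\le2R^2$, so the exit is downward.

If $\nu>n$, then $\sum_{k<n}G(Y_k)\le8/\kappa$. Moreover $|J(Y_k)|>1/8$ for all $k<n$, since otherwise (A.1) would give $|\zeta_{k+1}|\le R/2$. Where $|J|>1/8$ we have $|J|\ge e^{-CG}$. Hence $\prod_{k<n}|J(Y_k)|\ge c$, and by Lemma A.5 this case has probability $o(1)$. Letting $\gamma\to0$ proves (A.19).

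Now fix $s>4$, and let $\nu'$ be the even number in $\{\nu,\nu+1\}$. By (A.2), $\mathbb E_z[|\zeta_\nu|^s;\,|\zeta_\nu|>3R]\to0$. Together with (A.19) and (A.2), this yields an $r_0\ge2$ such that

$$
\mathbb E_z|\zeta_{\nu'}|^s\le\tfrac12|z|^s\qquad\text{for }|z|>r_0.
$$

Take $\xi_n=\zeta_{2n}$ and $D=\{r\le r_0\}$, and start outside $D$. Repeat the stopping rule $\nu'$. Let $R_0=|z|,R_1,\ldots$ be the successive moduli, replaced by zero from the first one that is at most $r_0$ onward. Then $\mathbb E_zR_j^s\le2^{-j}|z|^s$, and

$$
\tau\le\sum_jR_j^2,\qquad \sum_{n<\tau}|\xi_n|^{s-2}\le2^{s-2}\sum_jR_j^s.
$$

By Minkowski's inequality,

$$
\mathbb E_z\tau^{s/2}+\mathbb E_z\sum_{n<\tau}|\xi_n|^{s-2}\le C|z|^s.
$$

Conditioning on the first step shows that the left side is also bounded on $D$. Lemma A.1 and (A.4) now give a unique stationary solution, with $\alpha(n)=O(n^{1-s/2})$ and $\mathbb E|Y_t|^{s-2}<\infty$. As $s$ is arbitrary, the theorem is proved. □

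### The corollaries

**Proof of Corollary 3.** If $\omega/\pi$ is irrational, apply Theorem 2. If $q\ge7$, Theorem 1 gives a finite fourth moment and $\alpha(n)=O(n^{-5/2})$, so Condition M holds with $p=4$. If $q\le6$, Theorem 1 shows that there is no stationary solution with a finite fourth moment. The listed numbers are the values of $2\cos(\pi h/q)$ for $2\le q\le6$, with $0<h<q$ and $h$ coprime to $q$. □

**Proof of Corollary 4.** The derivative $\partial_2g$ is bounded, and $\partial_1g$ differs from $-2\beta_{12}y_1G(y_1)y_2$ by a bounded function. It suffices to show that $\pi(r^2e^{-|y|})<\infty$. For irrational $\omega/\pi$ this follows from Theorem 2.

For $q\ge3$, take $a=2$ in (A.7). Since $d\le|y|$, we obtain

$$
QV_2\le V_2-cr^2e^{-|y|}+C
$$

on the whole plane. For a positive Harris chain, an inequality $QV\le V-f+C$ with finite $V\ge0$ and $f\ge0$ implies $\pi(f)\le C$ (Meyn and Tweedie, 1993, Theorem 14.3.7). This completes the proof. □
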